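\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,url}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CM}{\mathtt{CM}}
\newcommand{\kn}{\mathsf{k}\,}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\Pair}{\mathbf{P}}
\newcommand{\DY}{\mathbf{DY}}
\newcommand{\Tur}{\mathbf{D}}
\newcommand{\Log}{\mathrm{L}}
\newcommand{\Lenc}{\mathrm{L}_{\mathrm{enc}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Tile}{\mathsf{Tile}}
\newcommand{\Cop}{\mathsf{Copy}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\pp}{\mathrm{p}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
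\title{Logic of Disjunctive Interactive Proofs\\ over Knowledge Bases\\
(Undecidability for Dolev--Yao Messages\\ and for Turing Oracles)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kramer's logic LIiP is meant to describe proofs that give a communication medium \emph{disjunctive} knowledge. Its proof modality does distribute over disjunction once a state is identified with the medium's knowledge base. We study the propositional logic of this semantics, with variables ranging over all upward closed sets of states.

For Dolev--Yao knowledge bases with pairing and symmetric encryption under arbitrary keys, validity is \emph{undecidable}, already for formulas that mention three fixed names and no ciphertext. The same holds, in ZFC, when the messages are any three pairwise Turing-incomparable oracles. Thus the identities of Muchnik's lattice of problems, which are decidable without parameters, become undecidable with three such oracles as parameters. Both results are instances of one theorem about join-semilattices. With pairing alone, over infinitely many names, validity is decidable for fixed messages. However, the schemata that are valid for all messages form a $\Pi^0_1$-complete set, and so are not recursively axiomatisable.
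\end{abstract}

\section{Introduction}

\paragraph{Subject matter}
This paper is about the propositional laws of a communication medium that accumulates messages. Kramer's Logic of Intuitionistic interactive Proofs (LIiP) \cite{Kra15} extends Intuitionistic Logic (IL) with atoms $\kn M$, for ``the medium knows the message $M$,'' and with a modality $M\pm\phi$, for ``$M$ proves $\phi$ to the medium.'' (We omit the agent index, which for us is always the medium $\CM$.) We interpret this language on knowledge bases ordered by inclusion, and more generally on join-semilattices such as the Turing degrees.

\paragraph{Goal}
The aim of \cite{Kra15} is to characterise the medium by a decidable logic of disjunctive proofs. For cryptographic message languages, that paper refers to decision procedures for message deduction as the way to retain decidability. We ask whether \emph{all} the laws of a disjunctive medium can be decided. Once the medium can hold ciphertexts, they cannot, even though message deduction is easy.

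\subsection{Motivation}
Table~\ref{table:results} shows the media that we consider and what we prove about them. We first explain why these are natural semantics for the language of LIiP.

\begin{table}[t]
\centering
\caption{The set of valid formulas in three message letters}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{medium} & \textbf{values of the letters} & \textbf{validity}\\
\hline
pairing only & fixed & decidable\\
pairing only & arbitrary & $\Pi^0_1$-complete\\
Dolev--Yao & fixed, pairwise incomparable & $\Sigma^0_1$-hard\\
Turing degrees & fixed, pairwise incomparable & $\Sigma^0_1$-hard\\
all media with encryption & arbitrary & $\Sigma^0_1$-complete\\
\hline
\end{tabular}
\label{table:results}
\end{table}

\subsubsection{Disjunctivity}
\paragraph{Definition}
A proof modality is \emph{disjunctive} when it obeys the internalised disjunction property
\[
(M\pm(\phi\lor\psi))\to((M\pm\phi)\lor(M\pm\psi)).\tag{IDP}
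\]
This is the split axiom of inquisitive logic \cite{CIY20}, with message knowledge as antecedent.

\paragraph{Properties}
In \cite{Kra15}, IDP is obtained only in conditional forms. Indeed it fails in the concrete semantics given there, whose states are input histories ordered by extension. Let $P$ say that the first input event is a certain event, and let $P'$ say that it is some other event. Let $M$ be a name other than $\CM$. At the empty history, $M$ proves $P\lor P'$, but it proves neither $P$ nor $P'$.\footnote{The same model refutes the law PS4 of \cite{Kra15}, which distributes double negation over disjunction. PS4 does hold in the semantics below. Our proofs use no theorem of \cite{Kra15}.} The cause is that $P$ and $P'$ speak about the order of events. If propositions depend only on \emph{what the medium knows}, then there is a least way of coming to know $M$, and IDP holds outright.

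\subsubsection{Oracles}
\paragraph{Definition}
Kramer thinks of proofs as supplied by a computation oracle. Taken literally, a message is then an infinite binary sequence, pairing is the Turing join, and to know a message is to be able to compute it. A proposition is an upward closed set of Turing degrees, that is, a \emph{mass problem} in the sense of Muchnik \cite{Muc63}. The formula $M\pm\phi$ says that the problem $\phi$ is solvable with the help of the oracle $M$.

\paragraph{Properties}
Without messages, this calculus of problems has a simple logic. It is the decidable logic KC, which is IL with the weak law of excluded middle $\neg\phi\lor\neg\neg\phi$ (see \cite{ST12}). Suitable factors of the Muchnik lattice yield exactly IL \cite{ST12,Kuy13}, and there are analogues for partial information \cite{GSSSS26}. At the other extreme, the full first-order theory of the lattice is equivalent to third-order arithmetic \cite{LNS09}. We show that undecidability already occurs at the propositional level, as soon as three incomparable oracles can be named.

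\subsection{Contribution}\label{section:Contribution}
Our contribution is three-fold:
\begin{enumerate}
\item We isolate two properties of a join-semilattice, \emph{having encryption} and \emph{having fans}. For a semilattice with both, and any three pairwise incomparable elements as messages, validity is $\Sigma^0_1$-hard (Theorem~\ref{theorem:Encryption}). For countable semilattices the first property implies the second. Dolev--Yao knowledge bases have encryption, and so their logic is undecidable (Corollary~\ref{corollary:DY}).
\item We prove in ZFC that the Turing degrees have both properties. Hence the identities of the Muchnik lattice with three pairwise incomparable oracles as parameters are undecidable (Corollary~\ref{corollary:Muchnik}).
\item For pairing over infinitely many names, we prove that the valid schemata are not recursively enumerable, although validity for fixed messages is decidable (Theorem~\ref{theorem:Pairing}).
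\end{enumerate}
These results concern validity in particular structures. They do not conflict with the decidability of the calculus LIiP.

The proofs use secret sharing. Suppose that any two of three shares $a_1,a_2,a_3$ yield a secret. A state $x$ then has three \emph{views}, obtained by adding one share to $x$. By encrypting under $a_i$, we can put information into the $i$-th view without disclosing the secret in the other two. So the views behave like three independent first-order variables, and suitably relativised negations express relations between them.

The difficulty lies in existential statements. These need a view that is still unused after another has been filled, but a ciphertext is present in every view. We therefore express ``unused'' by a failure of weak excluded middle, which fresh ciphertexts preserve. In return, the countermodel must make \emph{every} such state compatible with each of infinitely many mutually exclusive alternatives. This is what a fan provides. In the uncountable structure of the Turing degrees, we construct fans from $\Pi^0_1$ classes and an almost disjoint refinement.

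\subsection{Roadmap}
Section~\ref{section:Syntactically} introduces the language. Section~\ref{section:Semantically} presents the concrete media and their abstract properties. Section~\ref{section:Algorithmically} contains the reduction from tiling problems and the main theorems. The computability-theoretic proofs and the decision procedure are in Appendix~\ref{appendix}.

\section{The logic of knowledge bases}

\subsection{Syntactically}\label{section:Syntactically}
We need only a small part of the language of LIiP. Below, ``:iff'' introduces a definition.

\begin{definition}[Language]
Let $A_1,A_2,A_3$ be \emph{message letters}, and let $P$ range over propositional variables. Terms and formulas are given by
\begin{align*}
M&::=\CM\mid A_1\mid A_2\mid A_3\mid (M,M),\\
\phi&::=P\mid\kn M\mid\phi\land\phi\mid\phi\lor\phi\mid\neg\phi\mid\phi\to\phi\mid M\pm\phi.
\end{align*}
With the \emph{secret} $A:=(A_1,(A_2,A_3))$ and for nonempty $I\subseteq\{1,2,3\}$, we abbreviate
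\begin{align*}
\delta_i&:=A_i\pm\kn A, & \delta_I&:=\textstyle\bigvee_{i\in I}\delta_i,\\
\theta&:=\textstyle\bigwedge_{i<j}((A_i,A_j)\pm\kn A), & \neg_I\phi&:=\phi\to\delta_I.
\end{align*}
We write $\delta_{123}$, $\neg_{12}$, $\neg_j$ and so on, without set brackets.
\end{definition}
\noindent
So $\theta$ says that any two shares disclose the secret, and $\delta_i$ says that the $i$-th share alone does.

\subsection{Semantically}\label{section:Semantically}

\begin{definition}[Media and validity]
A \emph{medium} is a join-semilattice $(S,\le,\oplus,0)$ with least element $0$. Its elements are \emph{states}. A \emph{model} on $S$ consists of a triple $\vec a=(a_1,a_2,a_3)$ of states and a valuation $V$ that assigns an upward closed set of states (an \emph{upset}) to each variable. Terms denote states:
\[
\den{\CM}:=0,\qquad\den{A_i}:=a_i,\qquad\den{(M,M')}:=\den{M}\oplus\den{M'}.
\]
Variables and connectives have their usual Kripke semantics on $(S,\le)$, and
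\begin{align*}
x\models\kn M&\quad\text{:iff}\quad\den{M}\le x,\\
x\models M\pm\phi&\quad\text{:iff}\quad y\models\phi\text{ for all }y\ge x\text{ with }\den{M}\le y.
\end{align*}
Let $\Log(S,\vec a)$ be the set of formulas true at all states under all valuations. The set of \emph{valid schemata} of $S$ is $\Log(S):=\bigcap_{\vec a}\Log(S,\vec a)$.
\end{definition}

\begin{fact}\label{fact:basic}
Truth persists along $\le$. The formula $M\pm\phi$ is equivalent to $\kn M\to\phi$, and
\[
x\models M\pm\phi\quad\text{if and only if}\quad x\oplus\den{M}\models\phi.
\]
Hence $\Log(S,\vec a)$ contains IDP. It also contains weak excluded middle and the axioms of LIiP that belong to our language, and it is closed under the rules of LIiP.
\end{fact}
\begin{proof}
Persistence follows by induction, and $x\oplus\den{M}$ is the least state above $x$ that satisfies $\kn M$. Weak excluded middle holds because $S$ is directed. The axioms and rules of LIiP follow directly from the displayed equivalence.
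\end{proof}

\subsubsection{Concretely}

\begin{definition}[Three media]
Fix a countable (possibly finite) set of names that contains $\CM$. \emph{Messages} are built from names by pairing $(M,M')$ and encryption $\{M\}_K$, where the key $K$ is any message. A set $X$ of messages is \emph{closed} :iff
\begin{itemize}
\item $\CM\in X$;
\item $(M,M')\in X$ if and only if $M,M'\in X$;
\item whenever $K\in X$, we have $\{M\}_K\in X$ if and only if $M\in X$.
\end{itemize}
The \emph{Dolev--Yao medium} $\DY$ \cite{DY83} consists of the finitely generated closed sets (the \emph{knowledge bases}), ordered by inclusion. The \emph{pairing medium} $\Pair$ is defined likewise, with infinitely many names and without encryption. We identify it with the lattice of finite subsets of $\N$. The \emph{oracle medium} $\Tur$ consists of the Turing degrees.
\end{definition}
\noindent
Membership in a knowledge base of $\DY$ is decidable in polynomial time from its generators \cite{RT03}. Distinct names other than $\CM$ generate incomparable states, since the closure of a name contains no other name except $\CM$.

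\begin{remark}[Input histories]
Map each input history of \cite{Kra15} to the closure of the messages in it. This map is monotone and onto. Every larger knowledge base is reached by extending the history, so the map is a p-morphism, and it respects the atoms $\kn M$. Therefore validity over $\Pair$ or $\DY$ is validity in exactly those concrete models of \cite{Kra15}, over the corresponding message language, whose variables depend only on the knowledge base of $\CM$.
\end{remark}

\subsubsection{Abstractly}

\begin{definition}[Encryption]\label{definition:Encryption}
Let $a,u$ be states and $Z$ a finite set of states. A state $g$ is a \emph{ciphertext of $u$ under $a$, fresh for $Z$} :iff $u\le a\oplus g$ and, for all $t,w\in Z$:
\begin{enumerate}
\item[(E1)] if $a\le w$ and $t\le w\oplus g$, then $t\le w\oplus u$;
\item[(E2)] if $a\not\le w$ and $t\le w\oplus g$, then $t\le w$;
\item[(E3)] if $a\not\le w$, then $g\not\le w$.
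\end{enumerate}
A medium \emph{has encryption} :iff such a $g$ exists for all $a,u,Z$. We write $\Lenc$ for the intersection of the sets $\Log(S)$ over all media $S$ that have encryption.
\end{definition}
\noindent
Thus, as far as $Z$ can tell, a holder of the key learns only the plaintext, and anyone else learns nothing.

\begin{definition}[Fans]\label{definition:Fans}
A \emph{fan} for states $s,b$ is a sequence $(U_n)_{n\in\N}$ of upsets such that:
\begin{enumerate}
\item[(F1)] if $m\ne n$ and $v\in U_m\cap U_n$, then $s\le v$;
\item[(F2)] if $b\not\le y$ and $s\not\le y\oplus b$, then for every $n$ there is $v\in U_n$ with $y\le v$ and $s\not\le v$.
\end{enumerate}
A medium \emph{has fans} :iff there is a fan for all $s,b$.
\end{definition}

\begin{lemma}[Exposure]\label{lemma:Exposure}
Let $S$ have encryption, let $s\not\le y$, and let $B$ be a finite set of states none of which is below $y$. Then there is $v\ge y$ with $s\not\le v$ and $s\le v\oplus d$ for all $d\in B$.
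\end{lemma}
\begin{proof}
For each $d\in B$ in turn, replace $y$ by $y\oplus g$, where $g$ is a ciphertext of $s$ under $d$, fresh for $B\cup\{s,y\}$. By (E2), it remains true that no member of $B\cup\{s\}$ is below $y$. Let $v$ be the final $y$.
\end{proof}

The next argument is a version of Kuyper's construction for countable splitting classes \cite{Kuy13}.

\begin{proposition}[Countable media]\label{proposition:Countable}
Every countable medium that has encryption has fans.
\end{proposition}
\begin{proof}
Enumerate the pairs $(y_k,n_k)$ in which $n_k\in\N$ and $y_k$ satisfies the hypothesis of (F2). We choose $v_k\ge y_k$ recursively, with
\[
s\not\le v_k,\qquad s\le v_k\oplus b,\qquad s\le v_k\oplus v_l\quad(l<k).
\]
Lemma~\ref{lemma:Exposure} provides $v_k$. Indeed $b\not\le y_k$, and $v_l\not\le y_k$ because $s\le v_l\oplus b$ while $s\not\le y_k\oplus b$. Let $U_n$ be the upset generated by those $v_k$ with $n_k=n$. Then (F1) and (F2) hold by construction.
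\end{proof}

\begin{proposition}[Dolev--Yao]\label{proposition:DY}
$\DY$ has encryption and fans.
\end{proposition}
\begin{proof}
By Proposition~\ref{proposition:Countable}, it suffices to produce ciphertexts. Thanks to pairing, each state is generated by a single message. Let $K$ generate $a$, let $U$ generate $u$, and fix a generator for each member of $Z$. By repeatedly replacing $U$ with $(U,U)$, we may assume that $C:=\{U\}_K$ is longer than all the generators fixed for $Z$. Let $g$ be generated by $C$. Then $a\oplus g=a\oplus u$, which gives $u\le a\oplus g$ and (E1).

Now let $w\in Z$ and $a\not\le w$, so that $K\notin w$. The members of $w$ that do not have $C$ as a subterm form a closed set, because building $C$ would require $K$. This set contains the generator of $w$, and so it equals $w$. Hence $C\notin w$, which is (E3).

For (E2), let $\rho$ be the map on messages that replaces every occurrence of $C$ by $\CM$, and put $X:=\{M\mid\rho(M)\in w\}$. We claim that $X$ is closed. The conditions for $\CM$ and for pairs are immediate. Suppose that $K'\in X$. Since $\rho(K)=K\notin w$, we have $K'\neq K$. Hence $\{M\}_{K'}\neq C$, and so $\rho(\{M\}_{K'})=\{\rho(M)\}_{\rho(K')}$. The condition for encryption thus follows from the same condition for $w$.

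The closed set $X$ contains $C$ and the generator of $w$, so $w\oplus g\subseteq X$. If $t\in Z$ and $t\le w\oplus g$, then the generator of $t$ is in $X$. It is fixed by $\rho$, and so it is in $w$.
\end{proof}

\begin{proposition}[Oracles]\label{proposition:Turing}
$\Tur$ has encryption and fans.
\end{proposition}
\begin{proof}
See Appendices~\ref{appendix:Encryption} and~\ref{appendix:Fans}.
\end{proof}

\subsection{Algorithmically}\label{section:Algorithmically}
We treat two settings at once. They differ in the medium and in the choice of three \emph{guard} formulas $\gamma_1,\gamma_2,\gamma_3$, built from new variables $Q_1,Q_2,Q_3$:
\begin{itemize}
\item in setting (p), $S=\Pair$ and $\gamma_j:=(A_j\pm Q_j)\lor\delta_j$;
\item in setting (e), $S$ has encryption and $\gamma_j:=\neg_jQ_j\lor\neg_j\neg_jQ_j$.
\end{itemize}

\subsubsection{Three views}
Fix a model in either setting, and put $s:=a_1\oplus a_2\oplus a_3$.

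\begin{definition}[Views]
A state $x$ is
\begin{itemize}
\item \emph{threshold} :iff $x\models\theta$, that is, $s\le x\oplus a_i\oplus a_j$ whenever $i\neq j$;
\item \emph{$i$-safe} :iff $s\not\le x\oplus a_i$;
\item \emph{$I$-safe} :iff it is $i$-safe for all $i\in I$, that is, $x\not\models\delta_I$;
\item \emph{$j$-free} :iff $x\not\models\gamma_j$.
\end{itemize}
Further, $y\preceq_ix$ :iff for every state $z$, if $x\oplus z$ is $i$-safe then so is $y\oplus z$.
\end{definition}
\noindent
The relation $\preceq_i$ is a preorder, and $y\le x\oplus a_i$ implies $y\preceq_ix$. States above a threshold state are threshold. A state satisfies $\neg_I\psi$ if and only if no $I$-safe state above it satisfies $\psi$. In both settings, $j$-free states are $j$-safe. In setting (e), $x$ is $j$-free if and only if there are $j$-safe states $z,z'\ge x$ with $z\models Q_j$ and $z'\models\neg_jQ_j$.

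\begin{lemma}[Transfer]\label{lemma:Transfer}
If $y\models\neg_I\psi$ and $y\preceq_ix$ for all $i\in I$, then $x\models\neg_I\psi$.
\end{lemma}
\begin{proof}
Let $z\ge x$ be $I$-safe. Since $x\oplus z=z$, the state $y\oplus z$ is $I$-safe. Hence $y\oplus z\not\models\psi$, and $z\not\models\psi$ by persistence.
\end{proof}

\begin{lemma}[Mixing]\label{lemma:Mixing}
Let $r$ be threshold, and for each $i\in I$ let $y_i\ge r$ be $i$-safe. Then there is an $I$-safe $x\ge r$ such that
\begin{enumerate}
\item $y_i\preceq_ix$ for all $i\in I$;
\item for all $j\notin I$, if $r$ is $j$-free then so is $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Setting (p).} Put $c_i:=s\setminus(r\cup a_i)$. A state above $r$ is $i$-safe if and only if it does not include $c_i$. Since $r$ is threshold, $c_i\subseteq a_j$ whenever $i\ne j$. In particular, the $c_i$ are pairwise disjoint. Let
\[
x:=r\cup\textstyle\bigcup_{i\in I}(y_i\cap c_i).
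\]
For $i\in I$ we have $x\cap c_i=y_i\cap c_i$, so $x$ is $i$-safe and $y_i\preceq_ix$. For $j\notin I$ we have $x\cup a_j=r\cup a_j$, so $x$ and $r$ agree on $\gamma_j$.

\emph{Setting (e).} We maintain a finite list of pairs $(k,z)$ in which $z\ge r$ is $k$-safe. Initially it consists of the pairs $(i,y_i)$ for $i\in I$ and, for each $j\notin I$ such that $r$ is $j$-free, two pairs $(j,z_j)$ and $(j,z_j')$ with $z_j\models Q_j$ and $z_j'\models\neg_jQ_j$.

For each $i\in I$ in turn, take a ciphertext $g$ of the current $y_i$ under $a_i$, fresh for $s$ and for all $z\oplus a_k$ with $(k,z)$ in the list. Join $g$ to $r$ and to every state in the list. This preserves the safety of every pair. For $(i,y_i)$, apply (E1) with $w=y_i\oplus a_i$ and $t=s$. Any other pair $(k,z)$ has $k\neq i$. Then $a_i\not\le z\oplus a_k$, because $z$ is threshold and $k$-safe, and so (E2) applies.

After the round for $i$ we have $y_i\le r\oplus a_i$, and later rounds preserve this. Let $x$ be the final $r$. It is $I$-safe because it is below each final $y_i$. The original $y_i$ is below $x\oplus a_i$, which gives~1. By persistence, the final $z_j$ and $z_j'$ witness~2.
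\end{proof}
\noindent
We say that such an $x$ is obtained by \emph{mixing} the $y_i$ over $r$.

\subsubsection{The tiling formula}
A \emph{tiling system} $\TT=(T,H_1,H_2)$ consists of a finite nonempty set $T$ and relations $H_1,H_2\subseteq T^2$. Let each of $N_1,N_2$ be $\N$, a finite initial segment of $\N$, or a cyclic group $\Z/p$. A \emph{tiling} of $N_1\times N_2$ is a map $\tau:N_1\times N_2\to T$ such that
\[
(\tau(m,n),\tau(m+1,n))\in H_1\quad\text{and}\quad(\tau(m,n),\tau(m,n+1))\in H_2
\]
whenever the positions exist. By compactness, $\TT$ tiles $\N^2$ if it tiles all finite squares. It \emph{tiles periodically} :iff it tiles some $\Z/p_1\times\Z/p_2$, or equivalently some $(\Z/p)^2$. We use two classical theorems:
\begin{itemize}
\item the set of systems that do not tile $\N^2$ is $\Sigma^0_1$-complete \cite{Ber66};
\item the set of systems that tile periodically is $\Sigma^0_1$-complete \cite{GK72,Jea10}.
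\end{itemize}

Given $\TT$, we introduce the following symbols, for $t\in T$ and $i\in\{1,2\}$. Each has a \emph{scope} $I\subseteq\{1,2,3\}$ and an intended meaning, which is a relation between numbers $(n_k)_{k\in I}$.
\[
\begin{array}{l|l|l}
\text{symbol}&\text{scope}&\text{intended meaning}\\
\hline
\Tile_t&\{1,2\}&\tau(n_1,n_2)=t\\
\Cop^1_t&\{2,3\}&\tau(n_3,n_2)=t\\
\Cop^2_t&\{1,3\}&\tau(n_1,n_3)=t\\
\Eq^i&\{i,3\}&n_i=n_3\\
\Suc^i&\{i,3\}&n_i=n_3+1
\end{array}
\]
A symbol $R$ of scope $I$ stands for the formula $\neg_IP_R$, where $P_R$ is a variable of its own. So Lemma~\ref{lemma:Transfer} applies to it.

\begin{definition}[Tiling formula]
Let $\Gamma$ be the conjunction of the following formulas, for all $i\in\{1,2\}$ and $t,t'\in T$:
\begin{enumerate}
\item[(G0)] $\theta$
\item[(G1)] $\neg_{12}\neg_{12}\bigvee_{t\in T}\Tile_t$
\item[(G2)] $(\Eq^i\land\Tile_t)\to(\Cop^i_t\lor\delta_{123})$
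\item[(G3)] $(\Suc^i\land\Cop^i_t\land\Tile_{t'})\to\delta_{123}$, provided that $(t,t')\notin H_i$
\item[(G4)] $(\neg_{i3}\Eq^i)\to(\delta_i\lor\gamma_3)$
\item[(G5)] $(\neg_{i3}\Suc^i)\to(\delta_3\lor\gamma_i)$.
\end{enumerate}
Put $\phi_\TT:=\Gamma\to(\gamma_1\lor\gamma_2\lor\gamma_3)$. We write $\phi^{\pp}_\TT$ or $\phi^{\ee}_\TT$ to indicate the guards.
\end{definition}

\subsubsection{From countermodels to tilings}

\begin{lemma}[Extraction]\label{lemma:Extraction}
If $\phi_\TT$ fails in some model, in either setting, then $\TT$ tiles $\N^2$. In setting (p), it tiles periodically.
\end{lemma}
\begin{proof}
There is a state $r$ that satisfies $\Gamma$ and is $j$-free for all $j$. By (G0) it is threshold. All states in this proof are above $r$, and all mixing is over $r$.

\emph{Step 1: the axes.} Fix $i\in\{1,2\}$, and let $y$ be $i$-safe. Mixing with $I=\{i\}$ gives an $i$-safe and $3$-free state $x$ with $y\preceq_ix$. By (G4), $x\not\models\neg_{i3}\Eq^i$. Hence there is an $\{i,3\}$-safe state $e$ with $y\preceq_ie$ and $e\models\Eq^i$. In the same way, (G5) gives for every $3$-safe $z$ an $\{i,3\}$-safe state $f$ with $z\preceq_3f$ and $f\models\Suc^i$. Starting from $r$ and alternating, we obtain $\{i,3\}$-safe states $e^i_m,f^i_m$ for $m\in\N$ such that
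\begin{equation}\label{equation:Axis}
e^i_m\models\Eq^i,\qquad f^i_m\models\Suc^i,\qquad e^i_m\preceq_3f^i_m\preceq_ie^i_{m+1}.
\end{equation}

In setting (e), let $N_1=N_2$ be an arbitrary finite initial segment of $\N$. In setting (p), two states above $r$ with the same intersection with $s$ are $\preceq_i$-equivalent. So there are $m<m'$ with $e^i_{m'}\preceq_ie^i_m$. Keep only the indices $m,\dots,m'-1$ and renumber them. Then \eqref{equation:Axis} holds with indices in the cyclic group $N_i:=\Z/(m'-m)$. In both settings it now suffices to tile the finite set $N_1\times N_2$.

\emph{Step 2: the tiles.} Initially put $y^i_m:=e^i_m$. Treat the pairs $(m,n)\in N_1\times N_2$ one after another. Mix $y^1_m$ and $y^2_n$, with $I=\{1,2\}$. By (G1), the result has a $\{1,2\}$-safe extension $x_{m,n}$ that satisfies some $\Tile_t$. Put $\tau(m,n):=t$, and replace both $y^1_m$ and $y^2_n$ by $x_{m,n}$. Throughout, $y^i_m$ stays $i$-safe and can only increase in $\preceq_i$. So at the end
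\begin{equation}\label{equation:Tiles}
e^i_m\preceq_iy^i_m,\qquad x_{m,n}\preceq_1y^1_m,\qquad x_{m,n}\preceq_2y^2_n.
\end{equation}

\emph{Step 3: the constraints.} Let $t=\tau(m,n)$ and $t'=\tau(m+1,n)$. Mix $y^1_m$, $y^2_n$ and $f^1_m$, as views $1$, $2$ and $3$, into a $\{1,2,3\}$-safe state $x$. By \eqref{equation:Axis}, \eqref{equation:Tiles} and Lemma~\ref{lemma:Transfer}, $x$ inherits $\Tile_t$ from $x_{m,n}$ and $\Eq^1$ from $e^1_m$. By (G2), $x\models\Cop^1_t$.

Next mix $y^1_{m+1}$, $x$ and $x$, as views $1$, $2$ and $3$, into a $\{1,2,3\}$-safe state $x'$. By Lemma~\ref{lemma:Transfer}, it inherits
\begin{itemize}
\item $\Cop^1_t$ from $x$, since $x\preceq_2x'$ and $x\preceq_3x'$;
\item $\Suc^1$ from $f^1_m$, since $f^1_m\preceq_1e^1_{m+1}\preceq_1y^1_{m+1}\preceq_1x'$ and $f^1_m\preceq_3x\preceq_3x'$;
\item $\Tile_{t'}$ from $x_{m+1,n}$, since $x_{m+1,n}\preceq_1y^1_{m+1}\preceq_1x'$ and $x_{m+1,n}\preceq_2y^2_n\preceq_2x\preceq_2x'$.
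\end{itemize}
As $x'\not\models\delta_{123}$, (G3) gives $(t,t')\in H_1$. The argument for $H_2$ is symmetric.
\end{proof}

\subsubsection{From tilings to countermodels}

\begin{definition}[Coordinates]
Let $N$ be $\N$ or some $\Z/p$. \emph{Coordinates over $N$} for $(S,\vec a)$ consist of a threshold state $r$, a valuation of $Q_1,Q_2,Q_3$, and sets $B_j(x)\subseteq N$ for all $x\ge r$ and $j\in\{1,2,3\}$, such that:
\begin{enumerate}
\item[(B1)] $x\le x'$ implies $B_j(x)\supseteq B_j(x')$, and $B_j(x)\ne\emptyset$ if and only if $x$ is $j$-safe;
\item[(B2)] if $n_i\in B_i(x)$ for all $i\in I$, then some $x'\ge x$ has $B_i(x')=\{n_i\}$ for all $i\in I$;
\item[(B3)] $r$ is $j$-free, and $B_j(x)=N$ for every $j$-free $x\ge r$.
\end{enumerate}
\end{definition}

\begin{lemma}[Realisation]\label{lemma:Realisation}
If $\TT$ tiles $N^2$ and $(S,\vec a)$ has coordinates over $N$, then $\phi_\TT\notin\Log(S,\vec a)$.
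\end{lemma}
\begin{proof}
Let $\tau$ be a tiling, and put $B_I(x):=\prod_{i\in I}B_i(x)$. For a symbol $R$ of scope $I$, let $R^\tau\subseteq N^I$ be its intended meaning, and set
\[
V(P_R):=\{x\ge r\mid B_I(x)\cap R^\tau=\emptyset\}.
\]
This is an upset by (B1). We claim that for $x\ge r$,
\begin{equation}\label{equation:Box}
x\models R\quad\text{if and only if}\quad B_I(x)\subseteq R^\tau.
\end{equation}
If the inclusion holds and $x'\ge x$ satisfies $P_R$, then $B_I(x')$ is empty, so $x'$ is not $I$-safe. If the inclusion fails, then (B2), applied to a tuple outside $R^\tau$, gives an $I$-safe $x'\ge x$ that satisfies $P_R$. This proves \eqref{equation:Box}. Together with (B2), it shows:
\begin{equation}\label{equation:Meet}
\text{if $B_I(x)$ meets $R^\tau$, then some $I$-safe $x'\ge x$ satisfies $R$.}
\end{equation}

We check that $r\models\Gamma$. (G0) holds because $r$ is threshold. If $x\ge r$ is $\{1,2\}$-safe, then $B_{12}(x)$ meets some $\Tile_t^\tau$, so \eqref{equation:Meet} gives (G1).

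For (G2) and (G3), take $i=1$, the other case being symmetric. Let $x\ge r$ be $\{1,2,3\}$-safe, so that all three sets $B_j(x)$ are nonempty. If $x\models\Eq^1\land\Tile_t$, then every $(n_1,n_2,n_3)\in B_{123}(x)$ has $n_1=n_3$ and $\tau(n_1,n_2)=t$. Hence $x\models\Cop^1_t$ by \eqref{equation:Box}. If $x\models\Suc^1\land\Cop^1_t\land\Tile_{t'}$, then any such triple has $\tau(n_3,n_2)=t$ and $\tau(n_3+1,n_2)=t'$. Hence $(t,t')\in H_1$.

For (G4), let $x\ge r$ be $i$-safe and $3$-free. Then $B_i(x)\ne\emptyset$ and $B_3(x)=N$, so $B_{i3}(x)$ contains a pair with $n_i=n_3$. By \eqref{equation:Meet}, $x\not\models\neg_{i3}\Eq^i$. For (G5), let $x\ge r$ be $3$-safe and $i$-free. Then $B_{i3}(x)$ contains a pair with $n_i=n_3+1$, and we conclude in the same way.

Finally, $r$ satisfies no $\gamma_j$, by (B3). So $r\not\models\phi_\TT$.
\end{proof}

\begin{lemma}[Coordinates from fans]\label{lemma:Coordinates}
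Let $S$ have encryption and fans, and let $a_1,a_2,a_3$ be pairwise incomparable. Then, in setting (e), $(S,\vec a)$ has coordinates over $\N$.
\end{lemma}
\begin{proof}
\emph{The state $r$.} Start with $r=0$. We maintain that $a_l\not\le r\oplus a_k$ whenever $l\ne k$. For each pair $i<j$ in turn, join to $r$ a ciphertext of $s$ under $a_i\oplus a_j$, fresh for all $a_k$ and all $r\oplus a_k$. The key is below no $r\oplus a_k$, because one of $i,j$ differs from $k$. So (E2) preserves the invariant. The final $r$ is threshold and $\{1,2,3\}$-safe.

\emph{The guards.} Let $b_j$ be a ciphertext of $0$ under $s$, fresh for $\{s,r\oplus a_j\}$. By (E3) and (E2),
\begin{equation}\label{equation:Guard}
b_j\not\le r\oplus a_j\quad\text{and}\quad s\not\le r\oplus a_j\oplus b_j.
\end{equation}
Put $V(Q_j):=\{x\mid b_j\le x\}$.

\emph{The sets $B_j$.} Take a fan $(U^j_n)_n$ for $s,b_j$. Add to $U^j_0$ every state $y$ for which there is no $v\in\bigcup_nU^j_n$ with $y\le v$ and $s\not\le v$. These states form an upset. Any of them that already belongs to some $U^j_n$ is above $s$. So we still have a fan, and now every $y$ with $s\not\le y$ has an extension $v\in\bigcup_nU^j_n$ with $s\not\le v$. Define
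\[
B_j(x):=\{n\mid\text{there is $v\in U^j_n$ with $x\oplus a_j\le v$ and $s\not\le v$}\}.
\]
Then (B1) holds.

For (B2), let $v_i$ witness that $n_i\in B_i(x)$. It is $i$-safe and above $x$. Mix the $v_i$ over $x$ into an $I$-safe state $x'$. For $i\in I$, the set $B_i(x')$ is nonempty. Suppose that $v$ witnesses $m\in B_i(x')$. Then $x'\oplus v=v$ is $i$-safe, and so $v_i\oplus v$ is $i$-safe, since $v_i\preceq_ix'$. But $v_i\oplus v\in U^i_{n_i}\cap U^i_m$. By (F1), $m=n_i$.

For (B3), note first that $r\oplus b_j$ is $j$-safe by \eqref{equation:Guard}, and that it satisfies $Q_j$. Lemma~\ref{lemma:Exposure} gives $z'\ge r\oplus a_j$ with $s\not\le z'$ and $s\le z'\oplus b_j$. This $z'$ is $j$-safe and satisfies $\neg_jQ_j$. So $r$ is $j$-free.

Now let $x\ge r$ be $j$-free, with $j$-safe witnesses $z\models Q_j$ and $z'\models\neg_jQ_j$ above it. Put $y:=x\oplus a_j$. From $z$ we get $s\not\le y\oplus b_j$. Since $z'$ is $j$-safe but $z'\oplus b_j$ is not, we have $b_j\not\le z'\oplus a_j$, and so $b_j\not\le y$. By (F2), $B_j(x)=\N$.
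\end{proof}

\subsubsection{Main results}

\begin{theorem}[Undecidability with encryption]\label{theorem:Encryption}
Let $S$ be a medium that has encryption and fans, and let $a_1,a_2,a_3\in S$ be pairwise incomparable. Then every set of formulas $L$ with
\[
\Lenc\subseteq L\subseteq\Log(S,\vec a)
\]
is $\Sigma^0_1$-hard. In particular, $\Log(S,\vec a)$ and $\Log(S)$ are undecidable. The set $\Lenc$ is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
If $\TT$ does not tile $\N^2$, then $\phi^{\ee}_\TT\in\Lenc$ by Lemma~\ref{lemma:Extraction}. If it does, then $\phi^{\ee}_\TT\notin\Log(S,\vec a)$ by Lemmas~\ref{lemma:Realisation} and~\ref{lemma:Coordinates}. So $\phi^{\ee}_\TT\in L$ if and only if $\TT$ does not tile $\N^2$.

Media with encryption are axiomatised by a recursive set of first-order sentences, one for each size of $Z$, together with the semilattice axioms. Satisfaction of a formula is first-order expressible, with unary predicates for the valuation and constants for $\vec a$. Hence $\Lenc$ is recursively enumerable.
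\end{proof}

\begin{corollary}[Dolev--Yao knowledge]\label{corollary:DY}
Let $a_1,a_2,a_3\in\DY$ be pairwise incomparable, for instance generated by three distinct names other than $\CM$. Then $\Log(\DY,\vec a)$ is $\Sigma^0_1$-hard.
\end{corollary}
\begin{proof}
By Proposition~\ref{proposition:DY} and Theorem~\ref{theorem:Encryption}.
\end{proof}
\noindent
The encryption symbol does not occur in our formulas. It is enough that the medium may receive ciphertexts.

\begin{corollary}[Muchnik's calculus of problems]\label{corollary:Muchnik}
Let $a_1,a_2,a_3$ be pairwise incomparable Turing degrees. Then $\Log(\Tur,\vec a)$ is $\Sigma^0_1$-hard. Consequently, it is undecidable whether an identity holds in the Muchnik lattice, viewed as a Brouwer algebra, when the three problems ``compute $a_i$'' may occur as parameters.
\end{corollary}
\begin{proof}
The first claim follows from Proposition~\ref{proposition:Turing} and Theorem~\ref{theorem:Encryption}. The Muchnik lattice is the Brouwer algebra of upsets of $\Tur$ under reverse inclusion (see \cite{Kuy13}), and the problem ``compute $a_i$'' is the upset defined by $\kn A_i$. Rewrite $M\pm\phi$ as $\kn M\to\phi$, and $\kn(M,M')$ as $\kn M\land\kn M'$. Then $\phi^{\ee}_\TT$ becomes a Brouwer term in variables and the three parameters. The formula is valid if and only if this term is identically the least element.
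\end{proof}

\begin{theorem}[Non-axiomatisability with pairing]\label{theorem:Pairing}
The sets $\Log(\Pair,\vec a)$ are decidable, uniformly in $\vec a$. The set $\Log(\Pair)$ of valid schemata is $\Pi^0_1$-complete, and hence not recursively axiomatisable.
\end{theorem}
\begin{proof}
The first claim is proved in Appendix~\ref{appendix:Decision}. It implies that $\Log(\Pair)$ is $\Pi^0_1$. By Lemma~\ref{lemma:Extraction}, if $\phi^{\pp}_\TT\notin\Log(\Pair)$ then $\TT$ tiles periodically. It remains to prove the converse.

Let $\TT$ tile $N^2$, where $N=\Z/p$. Choose distinct names $d_{j,n}$ for $j\in\{1,2,3\}$ and $n\in N$, and put $c_j:=\{d_{j,n}\mid n\in N\}$. Let $a_j$ be the union of the two sets $c_k$ with $k\neq j$, and let
\[
r:=\emptyset,\qquad V(Q_j):=\{x\mid x\cap c_j\ne\emptyset\},\qquad B_j(x):=\{n\mid d_{j,n}\notin x\}.
\]
The state $r$ is threshold, and (B1) is immediate. For (B2), add to $x$ all $d_{i,n}$ with $i\in I$ and $n\neq n_i$. A state $x$ is $j$-free if and only if $x\cap c_j=\emptyset$, which gives (B3). By Lemma~\ref{lemma:Realisation}, $\phi^{\pp}_\TT\notin\Log(\Pair,\vec a)$.
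\end{proof}

\section{Conclusion}
Interpreting LIiP on knowledge bases makes its proofs disjunctive, with the consequences listed in Section~\ref{section:Contribution}. We do not know whether the logics of Corollaries~\ref{corollary:DY} and~\ref{corollary:Muchnik} are recursively enumerable. Nor do we know whether two messages suffice for undecidability.

As related work, we mention that undecidability through three variables without equality goes back to Maddux \cite{Mad80}. Our task was to find such variables inside a single intuitionistic order. The preorders $\preceq_i$ and the way in which we combine them are borrowed from product forcing.

Almeida and Knudstorp \cite{AK26} and Pawlowski \cite{Paw26} recently proved that Medvedev's logic is undecidable, and \cite{AK26} does the same for Skvortsov's logic, using periodic and ordinary tilings respectively. Theorem~\ref{theorem:Pairing} is close to these results, since the $\{1,2,3\}$-safe subsets of $s$ in its countermodels form a product of three Medvedev frames. However, our proofs do not use these results, and our reduction relies essentially on message constants. Without them, the logic of $\Pair$, like that of $\Tur$, is just KC.

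\begin{thebibliography}{GSS$^+$26}

\bibitem[AK26]{AK26}
R.~Nicolau Almeida and S.B. Knudstorp.
\newblock Medvedev logic is undecidable.
\newblock arXiv:2609.13359, 2026.

\bibitem[Ber66]{Ber66}
R.~Berger.
\newblock The undecidability of the domino problem.
\newblock {\em Memoirs of the American Mathematical Society}, 66, 1966.

\bibitem[BV80]{BV80}
B.~Balcar and P.~Vojt\'a\v{s}.
\newblock Almost disjoint refinement of families of subsets of $N$.
\newblock {\em Proceedings of the American Mathematical Society}, 79(3), 1980.

\bibitem[CIY20]{CIY20}
I.~Ciardelli, R.~Iemhoff, and F.~Yang.
\newblock Questions and dependency in intuitionistic logic.
\newblock {\em Notre Dame Journal of Formal Logic}, 61(1), 2020.

\bibitem[CZ97]{CZ97}
A.~Chagrov and M.~Zakharyaschev.
\newblock {\em Modal Logic}.
\newblock Oxford University Press, 1997.

\bibitem[DY83]{DY83}
D.~Dolev and A.C. Yao.
\newblock On the security of public key protocols.
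\newblock {\em IEEE Transactions on Information Theory}, 29(2), 1983.

\bibitem[GK72]{GK72}
Yu. Gurevich and I.~Koryakov.
\newblock Remarks on {B}erger's paper on the domino problem.
\newblock {\em Siberian Mathematical Journal}, 13, 1972.

\bibitem[GSS$^+$26]{GSSSS26}
H.~Ganchev, P.~Shafer, T.A. Slaman, A.~Sorbi, and M.I. Soskova.
\newblock Intuitionism and computing with partial information.
\newblock arXiv:2605.20841, 2026.

\bibitem[Jea10]{Jea10}
E.~Jeandel.
\newblock The periodic domino problem revisited.
\newblock In {\em Developments in Language Theory}, volume 6224 of {\em LNCS}. Springer, 2010.

\bibitem[JS72]{JS72}
C.G. Jockusch and R.I. Soare.
\newblock $\Pi^0_1$ classes and degrees of theories.
\newblock {\em Transactions of the American Mathematical Society}, 173, 1972.

\bibitem[JS93]{JS93}
C.G. Jockusch and T.A. Slaman.
\newblock On the $\Sigma_2$-theory of the upper semilattice of {T}uring degrees.
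\newblock {\em The Journal of Symbolic Logic}, 58(1), 1993.

\bibitem[Kra15]{Kra15}
S.~Kramer.
\newblock Logic of intuitionistic interactive proofs (formal theory of perfect knowledge transfer).
\newblock {\em ACM Transactions on Computational Logic}, 16(4), 2015.
\newblock We refer to the version arXiv:1309.1328.

\bibitem[Kuy13]{Kuy13}
R.~Kuyper.
\newblock Natural factors of the {M}uchnik lattice capturing {IPC}.
\newblock {\em Annals of Pure and Applied Logic}, 164, 2013.

\bibitem[LNS09]{LNS09}
A.~Lewis, A.~Nies, and A.~Sorbi.
\newblock The first order theories of the {M}edvedev and {M}uchnik lattices.
\newblock In {\em Proceedings of CiE}, volume 5635 of {\em LNCS}. Springer, 2009.

\bibitem[Mad80]{Mad80}
R.~Maddux.
\newblock The equational theory of $CA_3$ is undecidable.
\newblock {\em The Journal of Symbolic Logic}, 45(2), 1980.

\bibitem[Muc63]{Muc63}
A.A. Muchnik.
\newblock On strong and weak reducibility of algorithmic problems.
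\newblock {\em Sibirskii Matematicheskii Zhurnal}, 4, 1963.

\bibitem[Paw26]{Paw26}
P.~Pawlowski.
\newblock Medvedev logic is not decidable. {I}t is $\Pi^0_1$-complete. {W}ho would have guessed?
\newblock arXiv:2609.11576, 2026.

\bibitem[PR81]{PR81}
D.B. Posner and R.W. Robinson.
\newblock Degrees joining to $0'$.
\newblock {\em The Journal of Symbolic Logic}, 46(4), 1981.

\bibitem[RT03]{RT03}
M.~Rusinowitch and M.~Turuani.
\newblock Protocol insecurity with a finite number of sessions and composed keys is {NP}-complete.
\newblock {\em Theoretical Computer Science}, 299, 2003.

\bibitem[SS99]{SS99}
R.A. Shore and T.A. Slaman.
\newblock Defining the {T}uring jump.
\newblock {\em Mathematical Research Letters}, 6, 1999.

\bibitem[ST12]{ST12}
A.~Sorbi and S.A. Terwijn.
\newblock Intuitionistic logic and {M}uchnik degrees.
\newblock {\em Algebra Universalis}, 67, 2012.

\end{thebibliography}

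\appendix

\section{Remaining proofs}\label{appendix}

\subsection{The Turing degrees have encryption}\label{appendix:Encryption}
This half of Proposition~\ref{proposition:Turing} is essentially a case of the extension theorem of Jockusch and Slaman \cite{JS93}, which generalises the join theorem of Posner and Robinson \cite{PR81}. We include a proof because the construction of fans uses the same forcing. It is a variant of Kumabe--Slaman forcing (see \cite{SS99}).

We represent the given degrees by elements of $2^\N$, and $\le$ denotes Turing reducibility. We use three standard facts about $\Pi^0_1(w)$ classes in finite powers of $2^\N$:
\begin{itemize}
\item isolated members are computable from $w$;
\item projections are again $\Pi^0_1(w)$ classes;
\item given finitely many $t_l\not\le w$, every nonempty such class has a member $f$ with $t_l\not\le w\oplus f$ for all $l$ (\emph{cone avoidance} \cite{JS72}).
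\end{itemize}

Let $\Omega:=2^\N\times2^\N$. Let $O_0,O_1,\dots$ effectively list the clopen subsets of $\Omega$, with $O_0=O_1=\emptyset$. For a finite or infinite sequence $\sigma$ of numbers, put
\[
K_\sigma:=\Omega\setminus\textstyle\bigcup_nO_{\sigma(n)}.
\]
A \emph{condition} is a pair $(\sigma,F)$ with $\sigma$ finite and $F$ a finite subset of $K_\sigma$. It is extended by lengthening $\sigma$ and enlarging $F$. We shall meet countably many requirements by successive extensions, and let $g\in\N^\N$ be the union of the sequences $\sigma$. Then $K_g$ is a $\Pi^0_1(g)$ class. For each condition $(\sigma,F)$ of the construction, $F\subseteq K_g$, and so $F\subseteq K_\eta$ for every initial segment $\eta$ of $g$.

Now fix $a,u,Z$, and put $e:=(a,u)$. We use only conditions in which $e\in F$ and every other point of $F$ has first coordinate different from $a$. We start with the empty sequence and $F=\{e\}$.

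\paragraph{Decryption}
For each $n$, append to $\sigma$ an index of the set
\[
\{(d,d')\mid\text{$d$ agrees with $a$ below $m$, and $d'(n)\ne u(n)$}\},
\]
where $m$ is so large that this set misses $F$. In the end, $\{d'\mid(a,d')\in K_g\}=\{u\}$. This is a $\Pi^0_1(a\oplus g)$ class, so $u\le a\oplus g$.

\paragraph{Novelty}
For each $w\in Z$ and each Turing functional $\Phi$, append $0$ or $1$ to $\sigma$ so as to ensure that $g\neq\Phi^w$. This gives (E3).

\paragraph{Secrecy}
Let $t,w\in Z$. Put $\hat w:=w\oplus u$ if $a\le w$, and $\hat w:=w$ otherwise. For (E1) and (E2), we assume that $t\not\le\hat w$ and ensure that $\Phi^{w\oplus g}\ne t$, for each $\Phi$.

Let the current condition be $(\sigma,\{f_0,\dots,f_k\})$, with $f_0=e$ and $f_l\neq e$ for $l\geq1$. Call a tuple $\vec h\in K_\sigma^{k+1}$ \emph{quiet} if there are no $n$ and finite $\eta,\eta'\supseteq\sigma$ such that all $h_l$ lie in $K_\eta\cap K_{\eta'}$ and $\Phi^{w\oplus\eta}(n)$, $\Phi^{w\oplus\eta'}(n)$ converge to different values. The quiet tuples form a $\Pi^0_1(w)$ class.

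If $\vec f$ is not quiet, then one of the two values differs from $t(n)$, and we extend $\sigma$ to the corresponding sequence. Suppose that $\vec f$ is quiet. We find a quiet $\vec h$ such that $t\not\le w\oplus\vec h$ and each $h_l$ either equals $e$ or has first coordinate different from $a$.
\begin{itemize}
\item If $a\not\le w$, cone avoidance gives a quiet $\vec h$ such that $w\oplus\vec h$ computes neither $t$ nor $a$. In particular, no first coordinate equals $a$.
\item If $a\le w$, choose $m$ so that the first coordinates of $f_1,\dots,f_k$ all differ from $a$ below $m$. Consider the quiet tuples with $h_0=e$ in which the first coordinates of $h_1,\dots,h_k$ all differ from $a$ below $m$. They form a $\Pi^0_1(\hat w)$ class that contains $\vec f$. Cone avoidance gives a member with $t\not\le\hat w\oplus\vec h$.
\end{itemize}
Add the points $h_l$ to $F$. If $\Phi^{w\oplus g}$ is total, then it is computable from $w\oplus\vec h$. On input $n$, search for any $\eta\supseteq\sigma$ such that all $h_l$ lie in $K_\eta$ and $\Phi^{w\oplus\eta}(n)$ converges. A long initial segment of $g$ qualifies, and by quietness every such $\eta$ gives the same value. Hence $\Phi^{w\oplus g}\neq t$.\qed

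\subsection{The Turing degrees have fans}\label{appendix:Fans}
Fix $s,b\in2^\N$, and put $e:=(s,b)$.

\paragraph{Cells}
Let $\Delta:=\{(m,n)\in\N^2\mid m\le n\}$. The \emph{$m$-th column} of a set $X\subseteq\Delta$ consists of its pairs with first entry $m$. Call $X$ \emph{wide} if infinitely many of its columns are infinite, and \emph{thin} if $X$ is infinite and all its columns are finite. For $(m,n)\in\Delta$, define the \emph{cell}
\[
C_{m,n}:=\{(d,d')\in\Omega\mid\text{$d$ first differs from $s$ at $m$, and $d'$ from $b$ at $n$}\}.
\]
The cells are clopen and pairwise disjoint, and they do not contain $e$. For $J\subseteq\Delta$, put
\[
E_J:=\{e\}\cup\textstyle\bigcup_{(m,n)\in J}C_{m,n}.
\]
If $J$ is thin, then every neighbourhood of $e$ includes all but finitely many cells of $J$, and so $E_J$ is closed.

\paragraph{An almost disjoint family}
We use the following ZFC theorem of Balcar and Vojt\'a\v{s} \cite{BV80}. \emph{Given a partition of a countable set into infinitely many infinite pieces, there is a family $\mathcal J$ of infinite sets, with pairwise finite intersections, such that every set that meets infinitely many pieces in an infinite set includes a member of $\mathcal J$.} We apply it to the columns of $\Delta$.

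Every wide set $X$ includes a \emph{thin} member of $\mathcal J$. To see this, consider each infinite column $X_m$ of $X$. If some $J_m\in\mathcal J$ meets $X_m$ in an infinite set, let $Y_m$ be $J_m\cap X_m$ with one point removed. Otherwise let $Y_m:=X_m$. The union $Y$ of the sets $Y_m$ is wide, so it includes some $J\in\mathcal J$. If the $m$-th column of $J$ were infinite, then the first case would apply to $m$, and $J\cap J_m$ would be infinite. So $J=J_m$, although the removed point is in $J_m$ and not in $Y$. Hence $J$ is thin.

Partition each thin $J\in\mathcal J$ into infinite sets $J^0,J^1,\dots$, and let $\mathcal J_n$ be the family of all the sets $J^n$. Then:
\begin{itemize}
\item the members of $\mathcal J_n$ are thin, and every wide set includes one of them;
\item for $m\ne n$, a member of $\mathcal J_m$ and a member of $\mathcal J_n$ have finite intersection.
\end{itemize}

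\paragraph{The fan}
Let $U_n$ be the set of degrees $v$ for which there are $J\in\mathcal J_n$ and a $\Pi^0_1(v)$ class $K$ with $e\in K\subseteq E_J$. This is an upset.

For (F1), let $v\in U_m\cap U_n$ with $m\ne n$. Intersecting the two classes gives a $\Pi^0_1(v)$ class that contains $e$ and is included in the union of $\{e\}$ and finitely many cells. So $e$ is isolated in it, and $s\le v$.

For (F2), fix $n$, and let $y$ satisfy $b\not\le y$ and $s\not\le y\oplus b$.

\paragraph{Choosing the cells}
For a $\Pi^0_1(y)$ class $K\subseteq\Omega$ that contains $e$, let $X(K)$ be the set of pairs in $\Delta$ whose cell meets $K$. We claim that $X(K)$ is wide. The set $\{d\mid(d,b)\in K\}$ is a $\Pi^0_1(y\oplus b)$ class that contains $s$. Since $s\not\le y\oplus b$, the point $s$ is not isolated in it. So for infinitely many $m$, the class
\[
\{d'\mid\text{$(d,d')\in K$ for some $d$ that first differs from $s$ at $m$}\}
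\]
contains $b$. This is a $\Pi^0_1(y)$ class, and $b\not\le y$, so $b$ is not isolated in it. Hence the $m$-th column of $X(K)$ is infinite, which proves the claim.

List the $\Pi^0_1(y)$ classes that contain $e$, and let $K^k$ be the intersection of the first $k+1$ of them. Choose $m_0<m_1<\cdots$ such that the $m_k$-th column of $X(K^k)$ is infinite. The union of these columns is wide, so it includes some $J\in\mathcal J_n$. Being thin, $J$ meets infinitely many of them. Therefore:
\begin{equation}\label{equation:Cells}
\text{every $\Pi^0_1(y)$ class that contains $e$ meets a cell of $J$.}
\end{equation}

\paragraph{Entering $U_n$}
We build $g$ by the forcing of Appendix~\ref{appendix:Encryption}, now with conditions $(\sigma,F)$ such that $e\in F\subseteq E_J$. Every clopen set disjoint from $E_J$ misses $F$, and we append an index of each such set at some stage. Since $E_J$ is closed, this ensures that $e\in K_g\subseteq E_J$. So $y\oplus g\in U_n$.

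It remains to ensure that $\Phi^{y\oplus g}\ne s$ for each $\Phi$. Let the current condition be $(\sigma,\{e,f_1,\dots,f_k\})$, where $f_l$ lies in a cell $C^l$ of $J$. Let $G$ consist of the tuples $(h_0,\dots,h_k)\in K_\sigma^{k+1}$ such that, with $d$ denoting the first coordinate of $h_0$:
\begin{itemize}
\item $h_l\in C^l$ for $1\le l\le k$;
\item there are no $q\in\N$ and finite $\eta\supseteq\sigma$ such that all $h_l$ lie in $K_\eta$ and $\Phi^{y\oplus\eta}(q)$ converges to a value other than $d(q)$.
\end{itemize}
This is a $\Pi^0_1(y)$ class.

If $(e,f_1,\dots,f_k)\notin G$, then some $\eta$ makes $\Phi^{y\oplus\eta}$ disagree with $s$, and we pass to the condition $(\eta,\{e,f_1,\dots,f_k\})$. Otherwise, the projection of $G$ to the component $h_0$ is a $\Pi^0_1(y)$ class that contains $e$. By \eqref{equation:Cells}, there is $\vec h\in G$ with $h_0$ in a cell of $J$. All the $h_l$ are in $E_J\cap K_\sigma$, and we add them to $F$. If $\Phi^{y\oplus g}$ is total, it now equals the first coordinate of $h_0$, which differs from $s$.

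Thus $v:=y\oplus g$ satisfies $y\le v$, $v\in U_n$ and $s\not\le v$. This proves (F2).\qed

\subsection{Deciding validity for fixed messages with pairing}\label{appendix:Decision}
Fix $\vec a$ in $\Pair$, and put $s:=a_1\cup a_2\cup a_3$. Every state is uniquely of the form $c\cup x$, where $c\subseteq s$ and $x$ belongs to the lattice $\Pair'$ of finite subsets of $\N\setminus s$.

For $c\subseteq s$, translate each formula $\phi$ into a formula $\phi^c$ of IL, in new variables $P_d$ with $d\subseteq s$. The translation commutes with $\land$ and $\lor$. It sends $\kn M$ to $\top$ if $\den{M}\subseteq c$, and to $\bot$ otherwise. The remaining clauses are
\begin{align*}
P^c&:=\textstyle\bigvee_{d\subseteq c}P_d,&(\phi\to\psi)^c&:=\textstyle\bigwedge_{c\subseteq d\subseteq s}(\phi^d\to\psi^d),\\
(M\pm\phi)^c&:=\phi^{c\cup\den{M}},&(\neg\phi)^c&:=\textstyle\bigwedge_{c\subseteq d\subseteq s}\neg\phi^d.
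\end{align*}
A valuation $V'$ on $\Pair'$ induces the valuation $V(P):=\{c\cup x\mid x\models P^c\}$ on $\Pair$. Every valuation $V$ arises in this way, from $V'(P_d):=\{x\mid d\cup x\in V(P)\}$. By induction, $c\cup x\models\phi$ if and only if $x\models\phi^c$. By persistence, $\phi\in\Log(\Pair,\vec a)$ if and only if $\phi^\emptyset$ is valid on $\Pair'$.

The formulas of IL valid on $\Pair'$ are exactly those of KC. This is well known, and we recall the argument. KC is decidable, and it is complete for the finite posets $W$ that have a least element $w_0$ and a greatest element \cite{CZ97}. It is valid on $\Pair'$, which is directed. Conversely, given such a $W$, fix a surjection $\ell:\N\setminus s\to W$. Send $x\in\Pair'$ to the maximum of $\{w_0\}\cup\ell[x]$ if this set is a chain, and to the greatest element of $W$ otherwise. This map is a p-morphism onto $W$. So every formula valid on $\Pair'$ is valid on $W$.\qed

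\end{document}
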